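# Sharp limit laws for errors-in-variables kernel regression with long-range dependent linear processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study deconvolution kernel estimators of a regression function when the covariates are observed with i.i.d. additive errors of known distribution. The covariates and regression errors are independent linear processes and may have long memory. Under regularity and nondegeneracy conditions, we prove one nondegenerate normal limit for all bandwidths $h\to0$ at which the variance due to measurement error tends to zero. It covers the local constant and linear estimators for ordinary smooth errors, and the local constant estimator for supersmooth errors with slowly oscillating phase. Deconvolution does not amplify long memory, and the memory of the covariates contributes only $o_p(h^2)$. These results replace the long-memory limits of Honda (2009), which have variance zero, and supply the supersmooth limit left open there. For ordinary smooth errors and homoscedastic regression, we also obtain a rate over Hölder classes. It is minimax when the innovations have Gaussian components and certain spectral and regularity conditions hold.

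*Key words:* errors-in-variables, deconvolution, local linear regression, long-range dependence, conditional central limit theorem, supersmooth case, minimax rate

## 1. Introduction

Suppose that a time series $(Y_j,W_j)$, $j=1,\dots,n$, follows the model

$$Y_j=m(X_j)+\sigma(X_j)\eta_j,\qquad W_j=X_j+U_j, \tag{1}$$

in which the covariate $X_j$ is hidden by an i.i.d. measurement error $U_j$. The value $m(x_0)$ is usually estimated by the local constant deconvolution estimator of Fan and Truong (1993), or by its local polynomial extension due to Delaigle et al. (2009). For mixing data, Fan and Masry (1992) found the same limit as for independent data. This paper is concerned with long-range dependence (LRD).

Without measurement error, the effect of LRD is well understood. For large bandwidths the sample mean of the regression errors dominates the usual term of order $(nh)^{-1/2}$. See Csörgő and Mielniczuk (1999), Masry and Mielniczuk (1999), and Mielniczuk and Wu (2004). For Gaussian covariates, Kulik and Lorek (2011) showed that the contribution of their memory to the local constant estimator carries an extra factor $h^2$.

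With measurement error, the closest results are those of Kulik (2008) for densities and Honda (2009) for regression. Let $U_j$ be ordinary smooth of order $\beta$, and let the sample means $\bar\eta$ and $\bar X$ have variances of orders $n^{-\gamma_a}$ and $n^{-\gamma_b}$. Put $\gamma_*=\min(\gamma_a,\gamma_b)$. Theorem 2 of Honda (2009) gives the i.i.d. limit when $hn^{1-\gamma_*}\to0$. When $hn^{1-\gamma_*}\to\infty$ and $\gamma_a\ne\gamma_b$, it gives limits on the scale $h^{-\beta}n^{-\gamma_*/2}$. For supersmooth errors that paper studies the variance and leaves the limit distribution open.

The variances of the two long-memory limits are multiples of $\Delta_0^2$, where $\Delta_0=\lim h^\beta\int K_{U,0}$ and $K_{U,0}$ is the deconvolution kernel. This kernel is integrable under Honda's assumptions, and its Fourier transform equals one at the origin. Therefore

$$\Delta_0=\lim_{h\to0}h^\beta=0. \tag{2}$$

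Lemma B of Kulik (2008), which assigns the value one to the same limit, is incorrect for this reason. Honda's two long-memory limits are thus point masses, and they identify neither the rate nor the transition.

Let $p=0$ for the local constant estimator and $p=1$ for the local linear estimator. For linear processes, under the regularity conditions of section 2, we show that the stochastic error is to first order

$$s_nN_n+\sigma(x_0)\bar\eta-d_ph^{2p+2}\bar X .$$

Here $s_n$ is the asymptotic standard deviation for i.i.d. data and $d_p$ is an explicit constant. The variable $N_n$ is asymptotically standard normal and asymptotically independent of the other two terms. When $\sigma(x_0)d_p\ne0$, this gives a nondegenerate limit in every regime, including the boundaries between regimes. It also gives a necessary and sufficient condition for the i.i.d. limit.

For example, take $h\asymp n^{-1/(2\beta+5)}$ and $\sigma(x_0)\neq0$. The i.i.d. limit holds if and only if $\gamma_a>4/(2\beta+5)$, whatever $\gamma_b$ is. The earlier sufficient condition was $\gamma_*>(2\beta+4)/(2\beta+5)$. When $\gamma_*$ is below that threshold, our rate $n^{-2/(2\beta+5)}+n^{-\gamma_a/2}$ is strictly faster than the rate $n^{-\gamma_*/(2+\beta)}$ described as optimal in Honda (2009).

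For $p=0$ the same expansion holds with supersmooth errors whose characteristic function has slowly oscillating phase. For i.i.d. density estimation, supersmooth limits with explicit normalization are due to van Es and Uh (2004, 2005).

For ordinary smooth errors and $\sigma\equiv1$, we obtain the rate $n^{-\nu/(2\nu+2\beta+1)}+n^{-\gamma_a/2}$ over Hölder balls of order $\nu$. We prove a matching lower bound for innovations with Gaussian components, under conditions on the spectra and on the derivatives of the error characteristic function. The first term is the i.i.d. rate of Fan and Truong (1993). Their lower bound lets the conditional law of $Y$ vary freely, whereas ours holds when $m$ is the only unknown. The second term is familiar from the error-free problem (Yang, 2001).

The proofs condition on the entire latent process. As Stefanski and Carroll (1990) observed, a deconvolution kernel then averages to an ordinary kernel. We show that the remaining fluctuation obeys a conditional central limit theorem for which ergodicity is the only dependence condition. The error-free part is treated with the conditioning device of Wu and Mielniczuk (2002) and projections as in Ho and Hsing (1996). We also use two classical tools: Wiener's argument for functions with nonnegative Fourier transform (see Shapiro, 1975), and the Prouhet–Thue–Morse signs (see Allouche and Shallit, 1999).

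Section 2 sets up the model. Sections 3 and 4 treat ordinary smooth and supersmooth errors and derive the theorems from several propositions. These are proved in section 5, using lemmas from section 6. The letters $C$ and $c$ denote positive constants that may differ between occurrences.

## 2. Estimators and data generating process

Let $\{(X_j,Y_j)\}$ be strictly stationary, let $f$ be the density of $X_j$, and let $m(x)=\mathrm E(Y_j\mid X_j=x)$. The $U_j$ are i.i.d. with density $f_U$ and known characteristic function $\phi_U$. They are independent of the $\sigma$-field $\mathcal D$ generated by $\{(X_j,Y_j)\}$ and, in model (5) below, by the innovations. Fix $x_0$ and $p\in\{0,1\}$. Throughout, $h=h_n\to0$.

For a kernel $K$, write $K_k(v)=v^kK(v)$, $\mu_k=\int K_k$ and $\phi_K(t)=\int e^{itv}K(v)\,dv$.

**Assumption K**
(i) $K$ is even and continuous, $\mu_0=1$, and $\int(1+|v|)^{p+2}|K(v)|\,dv<\infty$. If $p=1$, then $\mu_2\neq0$.
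(ii) $\phi_K^{(k)}\in L^1\cap L^2$ for $k\le2p$.

Put

$$K_{U,k}(v)=\frac1{2\pi i^k}\int e^{-itv}\frac{\phi_K^{(k)}(t)}{\phi_U(-t/h)}\,dt,$$

$$g_k(w)=\frac1hK_{U,k}\Big(\frac{w-x_0}h\Big),\qquad \bar g_k(x)=\frac1hK_k\Big(\frac{x-x_0}h\Big).$$

The integral converges absolutely under the assumptions of section 3 or 4, and Fourier inversion gives

$$\mathrm E\,g_k(x+U_j)=\bar g_k(x). \tag{3}$$

Let $\hat S_k=n^{-1}\sum_jg_k(W_j)$ for $k\le2p$ and $\hat T_k=n^{-1}\sum_jY_jg_k(W_j)$ for $k\le p$. Define $\tilde S_k$ and $\tilde T_k$ in the same way, with $\bar g_k(X_j)$ in place of $g_k(W_j)$. Set

$$\Phi_0(S,T)=\frac{T_0}{S_0},\qquad \Phi_1(S,T)=\frac{S_2T_0-S_1T_1}{S_0S_2-S_1^2}.$$

The deconvolution estimator is $\hat m_p=\Phi_p(\hat S,\hat T)$, and its error-free counterpart is $\tilde m_p=\Phi_p(\tilde S,\tilde T)$. We also use the nonrandom centering $m_{p,h}=\Phi_p(\mathrm E\hat S,\mathrm E\hat T)$.

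Let $\tau^2(x)=\mathrm E\{(Y_j-m(x_0))^2\mid X_j=x\}$ and $\omega=f_U*(\tau^2f)$, and define

$$s_n^2=\frac1{nf^2(x_0)}\int g_0^2(w)\,\omega(w)\,dw. \tag{4}$$

Two norms will be needed:

$$\|q\|_\Sigma=\sum_{k\in\mathbb Z}\sup_{[k,k+1]}|q|,\qquad \|q\|_*^2=\sup_{a\in\mathbb R}\int_a^{a+1}q^2 .$$

**Assumption V**
$f(x_0)>0$, $\omega(x_0)>0$, and $\|(1+\tau^2)f\|_\Sigma<\infty$.

The function $\omega$ is then bounded and continuous, being the convolution of an integrable function with a bounded one.

Our main results concern model (1) with

$$\eta_j=\sum_{k\ge0}a_k\epsilon_{j-k},\qquad X_j=\sum_{k\ge0}b_k\xi_{j-k}, \tag{5}$$

where $\{\epsilon_j\}$ and $\{\xi_j\}$ are independent i.i.d. sequences. Call a real sequence *essentially one-signed* if its positive part or its negative part is summable. Summable sequences and regularly varying sequences have this property.

**Assumption L**
(i) Equations (1) and (5) hold, with $\mathrm E\epsilon_0=0$ and $\mathrm E\epsilon_0^2\sum a_k^2=1$. The sequence $\{a_k\}$ is essentially one-signed.
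(ii) The series for $X_j$ converges almost surely. For some $l$, the characteristic function $\phi_l$ of $\sum_{k<l}b_k\xi_{-k}$ satisfies $\int(1+|t|)^4|\phi_l(t)|\,dt<\infty$.
(iii) $m$ is twice differentiable at $x_0$, and $\sigma$ is continuous at $x_0$.

Assumption L requires no moments of $\xi_0$. The next assumption is used only to identify the small contribution of the covariates.

**Assumption R**
(i) $\mathrm E\xi_0=0$, $\mathrm E\xi_0^2<\infty$, and $\{b_k\}$ is square summable and essentially one-signed.
(ii) $m$ is $p+2$ times differentiable at $x_0$. For some $\kappa\ge p+2$, we have $|m(x)|\le C(1+|x|)^\kappa$ and $\int|v|^{\kappa+p}|K(v)|\,dv<\infty$.

These conditions are close to or weaker than Honda's. The integrability in L(ii) follows from his bound $|\phi_\xi(t)|\le C(1+|t|)^{-\delta}$ when infinitely many $b_k$ are nonzero. The norm condition in V follows from his Assumption MM and Fact D2. We add the continuity of $\sigma$ at $x_0$ and the positivity conditions in V. For $p=1$, R(ii) asks for one more derivative of $m$ and one more moment of $K$.

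Write $\rho_\eta^2=\mathrm{Var}(\bar\eta)$ and, under R(i), $\rho_X^2=\mathrm{Var}(\bar X)$. For a square summable sequence $z$, extended by zero to negative indices, put

$$[z]_n=\frac1n\Big\{\sum_{u\in\mathbb Z}\Big(\sum_{j=1}^nz_{j-u}\Big)^2\Big\}^{1/2}.$$

This is a seminorm bounded by $n^{-1/2}\sum|z_k|$. If $z$ is essentially one-signed, then $|z|$ differs from $z$ or $-z$ by a summable sequence, and so

$$[\,|z|\,]_n\le[z]_n+Cn^{-1/2}. \tag{6}$$

We have $\rho_\eta^2=\mathrm E\epsilon_0^2\,[a]_n^2$ and $\rho_X^2=\mathrm E\xi_0^2\,[b]_n^2$. In particular, L(i) implies

$$n^{-2}\sum_{j,j'=1}^n|\mathrm E\eta_j\eta_{j'}|\le \mathrm E\epsilon_0^2\,[\,|a|\,]_n^2\le C(\rho_\eta^2+n^{-1}). \tag{7}$$

## 3. Ordinary smooth case

The following assumption is implied by Honda's Assumptions CU and CK, which require $\beta>1$.

**Assumption O**
(i) $\phi_U$ has no zeros, and $t^\beta\phi_U(t)\to c_U\ne0$ as $t\to+\infty$, for some $\beta>0$.
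(ii) $(1+|t|)^\beta\phi_K^{(k)}(t)\in L^1\cap L^2$ for $k\le2p$.

Our first theorem separates the measurement error from the dependence. It needs neither mixing nor a linear structure.

**Theorem 1.** *Suppose that Assumptions K, V and O hold, that $nh^{2\beta+1}\to\infty$, and that $\{(X_j,Y_j)\}$ is ergodic. Suppose also that the error-free statistics are consistent:*

$$\tilde S_k\xrightarrow{p}\mu_kf(x_0)\quad(k\le2p),\qquad \tilde T_k\xrightarrow{p}\mu_km(x_0)f(x_0)\quad(k\le p). \tag{8}$$

*Then there are random variables $N_n$ such that*

$$\hat m_p=\tilde m_p+s_nN_n+o_p(s_n),\qquad \mathrm E(e^{itN_n}\mid\mathcal D)\xrightarrow{p}e^{-t^2/2}\quad(t\in\mathbb R). \tag{9}$$

*Moreover,*

$$nh^{2\beta+1}s_n^2\to\frac{\Omega\,\omega(x_0)}{f^2(x_0)},\qquad \Omega=\frac1{2\pi|c_U|^2}\int|t|^{2\beta}\phi_K^2(t)\,dt. \tag{10}$$

For the main theorem, define the following constants, with all functions evaluated at $x_0$:

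$$B_0=\mu_2\Big(\frac{m''}2+\frac{m'f'}f\Big),\qquad B_1=\frac{\mu_2m''}2,$$

$$d_0=\mu_2m'\Big(\frac{f'}f\Big)',\qquad d_1=\frac{(\mu_4-\mu_2^2)m''}2\Big\{\frac{f''}{2f}-\Big(\frac{f'}f\Big)^2\Big\}'.$$

**Theorem 2.** *Suppose that Assumptions K, V, L and O hold and that $nh^{2\beta+1}\to\infty$. Then (8) and (9) hold, together with the following.*

*(i) We have*

$$\hat m_p-m(x_0)=h^2B_p+s_nN_n+\sigma(x_0)\bar\eta+o_p(h^2+s_n+\rho_\eta). \tag{11}$$

*Put $u_n^2=s_n^2+\sigma^2(x_0)\rho_\eta^2$. If $\sigma(x_0)\neq0$ and $h^2=O(u_n)$, then*

$$\{\hat m_p-m(x_0)-h^2B_p\}/u_n\xrightarrow{d}N(0,1).$$

*(ii) If Assumption R also holds, then*

$$\hat m_p-m_{p,h}=s_nN_n+\sigma(x_0)\bar\eta-d_ph^{2p+2}\bar X+o_p(s_n+\rho_\eta+h^{2p+2}\rho_X). \tag{12}$$

*If in addition $\sigma(x_0)d_p\ne0$, then*

$$\frac{\hat m_p-m_{p,h}}{v_n}\xrightarrow{d}N(0,1),\qquad v_n^2=s_n^2+\sigma^2(x_0)\rho_\eta^2+d_p^2h^{4p+4}\rho_X^2 . \tag{13}$$

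*In that case $(\hat m_p-m_{p,h})/s_n\xrightarrow{d}N(0,1)$ if and only if $\rho_\eta+h^{2p+2}\rho_X=o(s_n)$.*

To read the result, let $h\asymp n^{-\alpha}$, $\rho_\eta^2\asymp n^{-\gamma_a}$ and $\rho_X^2\asymp n^{-\gamma_b}$. Then

$$v_n^2\asymp n^{-\min\{1-(2\beta+1)\alpha,\ \gamma_a,\ \gamma_b+(4p+4)\alpha\}}.$$

Each of the three exponents can be the smallest, and only the first involves $\beta$. The covariate term is always $o_p(h^2)$, so it can matter only when $h^2$ is of larger order than the stochastic error.

We next ask whether another estimator could converge faster. Given $\nu,M>0$, put $\nu'=\lceil\nu\rceil-1$. Let $\mathcal M$ be the set of functions whose derivatives of orders $0,\dots,\nu'$ are bounded by $M$ and which satisfy $|m^{(\nu')}(x)-m^{(\nu')}(y)|\le M|x-y|^{\nu-\nu'}$.

**Theorem 3.** *Suppose that O(i), L(i) and L(ii) hold, the last with the exponent $4$ replaced by $\max(4,\lceil\nu\rceil)$. Let $\sigma\equiv1$, $f(x_0)>0$, and $\rho_\eta^2=O(n^{-\gamma})$ with $0<\gamma\le1$. Put*

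$$r_n=n^{-\nu/(2\nu+2\beta+1)}+n^{-\gamma/2}.$$

*(i) Let $\phi_K$ be real, even, infinitely differentiable, compactly supported, and equal to one near zero. With $h=n^{-1/(2\nu+2\beta+1)}$,*

$$\lim_{A\to\infty}\limsup_{n\to\infty}\sup_{m\in\mathcal M}\mathrm P_m(|\hat m_0-m(x_0)|>Ar_n)=0.$$

*(ii) Assume in addition that*

- *each of $\epsilon_0$ and $\xi_0$ is centered, has finite variance, and is the sum of a nondegenerate centered normal variable and an independent variable;*
- *$|\sum b_ke^{ik\lambda}|^2\ge c$ and $|\sum a_ke^{ik\lambda}|^2\ge c|\lambda|^{\gamma-1}$ for almost all $\lambda\in[-\pi,\pi]$;*
- *$\phi_U$ has continuous derivatives satisfying $|\phi_U^{(j)}(t)|\le C(1+|t|)^{-\beta-j}$ for $j\le\lceil\beta+1/2\rceil$.*

*Then, for some $c>0$,*

$$\liminf_{n\to\infty}\inf_{\check m}\sup_{m\in\mathcal M}\mathrm P_m(|\check m-m(x_0)|\ge cr_n)>0.$$

*The infimum is over all estimators, which may use the laws of $\{X_j\}$, $\{\eta_j\}$ and $\{U_j\}$.*

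These conditions hold, for instance, for Laplace or Gamma measurement errors when both processes are Gaussian FARIMA$(0,d,0)$, with any two memory parameters in $[0,1/2)$. The minimax rate then does not depend on the memory parameter of the covariates.

The proofs rest on five propositions. The first is stated so that it also serves in section 4.

**Proposition 1.** *Suppose that Assumptions K and V, (3) and (8) hold and that $\{(X_j,Y_j)\}$ is ergodic. Let $J_h$ satisfy $hJ_h\to\infty$ and, for every $\varepsilon>0$,*

$$\max_{k\le2p}\|g_k\|_*^2\le CJ_h,\qquad \sup g_0^2\le \frac{CJ_h}h,\qquad \liminf_{h\to0}\frac1{J_h}\int_{x_0-\varepsilon}^{x_0+\varepsilon}g_0^2>0. \tag{14}$$

*If $J_h/n\to0$, then $s_n^2\asymp J_h/n$, $(nh)^{-1/2}=o(s_n)$, and (9) holds.*

**Proposition 2.** *Under Assumptions K and O, (14) holds with $J_h=h^{-2\beta-1}$, and $\int g_0^2\le CJ_h$. If V also holds, so does (10).*

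The next two propositions concern the error-free estimator. Let $f_l$ be the density with characteristic function $\phi_l$, and set

$$X_{j,l}=\sum_{k\ge l}b_k\xi_{j-k},\qquad f_n^*(x)=\frac1n\sum_{j=1}^nf_l(x-X_{j,l}).$$

Thus $\mathrm Ef_n^*=f$. Let $r$ be $m$ minus its Taylor polynomial of degree $p$ at $x_0$, and put

$$\tilde R_k=\frac1n\sum_j\bar g_k(X_j)r(X_j),\qquad \tilde V_k=\frac1n\sum_j\bar g_k(X_j)\sigma(X_j)\eta_j.$$

For a function $g$, define

$$S_k(g)=\int K_k(v)g(x_0+hv)\,dv,\qquad R_k(g)=S_k(rg),\qquad \mathcal B_h(g)=\Phi_p(S(g),R(g)).$$

**Proposition 3.** *Suppose that K, L(i) and L(ii) hold, that $\tau^2f$ is bounded, that $\sigma$ is continuous at $x_0$, and that $m'(x_0)$ exists if $p=1$. Then*

$$\max_{k\le2p}\mathrm E\{\tilde S_k-S_k(f_n^*)\}^2+\max_{k\le p}\mathrm E\{\tilde R_k-R_k(f_n^*)\}^2\le \frac C{nh}, \tag{15}$$

$$\tilde V_k=\mu_k\sigma(x_0)f(x_0)\bar\eta+O_p((nh)^{-1/2})+o_p(\rho_\eta)\qquad(k\le p). \tag{16}$$

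*For $p=0$, the constant $C$ depends on $m$ only through a bound for $\tau^2f$.*

**Proposition 4.** *Under Assumptions K, V and L, we have $\mathcal B_h(f_n^*)=h^2B_p+o_p(h^2)$. If R also holds, then*

$$\mathcal B_h(f_n^*)-\mathcal B_h(f)=-d_ph^{2p+2}\bar X+o_p\big(h^{2p+2}\rho_X+(nh)^{-1/2}\big).$$

**Proposition 5.** *Let $\phi_U$ satisfy the derivative bounds in Theorem 3(ii), and let $\varphi$ be the $N(0,\delta^2)$ density. For some $c_0>0$ and all small $h$, there are $m_\pm\in\mathcal M$ with $m_+(x_0)-m_-(x_0)=c_0h^\nu$ such that the densities*

$$q_\pm(w,y)=\int\varphi(x-z)f_U(w-x)\varphi(y-m_\pm(x))\,dx$$

*satisfy $\iint(q_+-q_-)^2/q_-\le Ch^{2\nu+2\beta+1}$, uniformly in $z\in\mathbb R$.*

**Proof of Theorem 1.** Combine Propositions 1 and 2. ∎

**Proof of Theorem 2.** Lemma 2(i) gives $S_k(f_n^*)\xrightarrow{p}\mu_kf(x_0)$. By dominated convergence,

$$\mathrm E|R_k(f_n^*)|\le\int|K_k(v)|\,|rf|(x_0+hv)\,dv\to0.$$

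Since $\rho_\eta\to0$ and $nh\to\infty$, Proposition 3 now yields (8). Propositions 1 and 2 then give (9) and $(nh)^{-1/2}=o(s_n)$.

The map $\Phi_p$ is linear in its second argument, and the estimator reproduces polynomials of degree $p$. Hence

$$m_{p,h}=m(x_0)+\mathcal B_h(f),\qquad \tilde m_p=m(x_0)+\Phi_p(\tilde S,\tilde R)+\Phi_p(\tilde S,\tilde V).$$

Because $\Phi_p$ is Lipschitz near the limit of $(\tilde S,\tilde R)$, (15) gives $\Phi_p(\tilde S,\tilde R)=\mathcal B_h(f_n^*)+O_p((nh)^{-1/2})$. In $\Phi_p(\tilde S,\tilde V)$, the coefficient of $\tilde V_0$ tends in probability to $1/f(x_0)$, and that of $\tilde V_1$ to zero. Using (16) and (9), we obtain

$$\hat m_p-m(x_0)=\mathcal B_h(f_n^*)+s_nN_n+\sigma(x_0)\bar\eta+o_p(s_n+\rho_\eta).$$

Proposition 4 turns this into (11) and (12).

For (13), the remainder in (12) is $o_p(v_n)$. It suffices to consider subsequences along which $s_n/v_n\to\theta\in[0,1]$. The variable

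$$A_n=\{\sigma(x_0)\bar\eta-d_ph^{2p+2}\bar X\}/v_n$$

is a weighted sum of the $\epsilon_u$ and $\xi_u$, with variance tending to $1-\theta^2$. By the Cauchy–Schwarz inequality, every weight is at most $Cn^{-1/2}/v_n$ in absolute value, and this bound tends to zero. Lindeberg's theorem gives $A_n\xrightarrow{d}N(0,1-\theta^2)$. Since $A_n$ is $\mathcal D$-measurable,

$$\mathrm Ee^{it(\theta N_n+A_n)}=\mathrm E\{e^{itA_n}\mathrm E(e^{it\theta N_n}\mid\mathcal D)\}\to e^{-t^2/2}.$$

This proves (13). The same argument without the covariate term proves the limit in (i). Finally, by (13), normalization by $s_n$ gives $N(0,1)$ exactly when $v_n/s_n\to1$. ∎

**Proof of Theorem 3.** (i) Write

$$\hat S_0\{\hat m_0-m(x_0)\}=\frac1n\sum_j\{Y_j-m(x_0)\}\{g_0(W_j)-\bar g_0(X_j)\}+\tilde V_0+\{\tilde R_0-R_0(f_n^*)\}+R_0(f_n^*).$$

The functions $\tau^2f$ and $\omega$ are bounded uniformly over $\mathcal M$. By (3), the first term has uncorrelated centered summands, so its second moment is at most $C/(nh^{2\beta+1})$. The same bound holds for $\hat S_0-\tilde S_0$. Thus $\hat S_0\xrightarrow{p}f(x_0)$ by (15) and Lemma 2(i).

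Neither $\hat S_0$ nor $\tilde V_0$ depends on $m$, and $\tilde V_0=O_p(r_n)$ by (16). The third term is controlled uniformly by (15). Finally, $rf_n^*$ lies in a fixed Hölder ball of order $\nu$ and vanishes at $x_0$. Since $\mu_k=0$ for all $k\ge1$, Taylor's formula gives $|R_0(f_n^*)|\le Ch^\nu$. This proves (i).

(ii) If the Kullback–Leibler divergence between two laws is at most $A$, every test between them has maximal error probability at least $e^{-A}/4$ (Tsybakov, 2009, Theorem 2.2). For each term of $r_n$, it is therefore enough to find two functions in $\mathcal M$ with bounded divergence whose values at $x_0$ differ by that order.

The Gaussian components of $\{X_j\}$ and $\{\eta_j\}$ have spectral densities bounded away from zero. For some $\delta>0$ we may therefore write, in law,

$$X_j=X_j'+\delta Z_j,\qquad \eta_j=\eta_j'+\delta Z_j',$$

where the four sequences on the right are independent and the $Z_j,Z_j'$ are i.i.d. standard normal. Revealing $\{X_j'\}$ and $\{\eta_j'\}$ can only increase the divergence. Given these sequences, the pairs $(W_j,Y_j-\eta_j')$ are independent, and under $m_\pm$ they have the densities $q_\pm$ with $z=X_j'$. The Kullback–Leibler divergence is bounded by the $\chi^2$ divergence, so Proposition 5 bounds the total by $Cnh^{2\nu+2\beta+1}$. The choice $h=n^{-1/(2\nu+2\beta+1)}$ gives the first term of $r_n$.

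For the second term, compare $m\equiv0$ with $m\equiv Mn^{-\gamma/2}$. Let $\Sigma$ be the covariance matrix of the Gaussian component of $(\eta_1,\dots,\eta_n)$. The divergence is at most $M^2n^{-\gamma}\mathbf 1^T\Sigma^{-1}\mathbf 1/2$. We need the bound $\mathbf 1^T\Sigma^{-1}\mathbf 1\le Cn^\gamma$, which is of a classical type (Adenstedt, 1974).

Take a sequence $0\le u_j\le1$ that equals one on $[1,n]$, vanishes outside $[-n,2n]$, and has increments at most $1/n$ in absolute value. Its Fourier series satisfies $\int_{-\pi}^\pi|\hat u|^2\le Cn$ and $\int_{-\pi}^\pi\lambda^2|\hat u|^2\le C/n$. Also $|\lambda|^{1-\gamma}\le n^{\gamma-1}(1+n^2\lambda^2)$. For $z\in\mathbb R^n$, Parseval's identity and the Cauchy–Schwarz inequality give

$$(\mathbf 1^Tz)^2\le C\int_{-\pi}^\pi|\hat z|^2|\lambda|^{\gamma-1}d\lambda\int_{-\pi}^\pi|\hat u|^2|\lambda|^{1-\gamma}d\lambda\le Cn^\gamma z^T\Sigma z.$$

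Taking $z=\Sigma^{-1}\mathbf 1$ finishes the proof. ∎

## 4. Supersmooth case

In this section $p=0$. If $\phi_K$ is nonnegative, no assumption on the rate of decay of $\phi_U$ is needed.

**Assumption S**
(i) $\phi_U$ has no zeros, and its phase $\theta=\phi_U/|\phi_U|$ satisfies $\sup_{0\le u\le1}|\theta(t+u)-\theta(t)|\to0$ as $t\to\infty$.
(ii) $\phi_K$ vanishes outside some interval $[-d,d]$.
(iii) At least one of the following holds:

- (a) $\phi_K\ge0$;
- (b) $|\phi_U(t)|\asymp t^{\beta_0}e^{-at^\lambda}$ as $t\to\infty$, and $\phi_K(t)\asymp(d-t)^\ell$ as $t\uparrow d$, where $a,\lambda,\ell>0$.

Condition (i) holds for every symmetric density whose characteristic function has no zeros. Honda's Assumptions CU′ and CK′ imply (i), (ii) and (iii)(b), because they force the phase to converge. Define

$$J_h=\sum_{k\in\mathbb Z}\Big(\int_k^{k+1}\frac{|\phi_K(ht)|}{|\phi_U(t)|}\,dt\Big)^2. \tag{17}$$

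**Theorem 4.** *Let $p=0$. In Theorems 1 and 2, replace Assumption O by Assumption S, and replace $nh^{2\beta+1}\to\infty$ by $J_h/n\to0$. Then all their conclusions remain true, with (10) replaced by $s_n^2\asymp J_h/n$. Under S(iii)(b),*

$$s_n^2\asymp n^{-1}h^{2\{(\ell+1)\lambda+\beta_0\}-1-\min(\lambda,1)}\exp\{2a(d/h)^\lambda\}. \tag{18}$$

Honda's bandwidths $h=c(\log n)^{-1/\lambda}$ with $c>d(2a)^{1/\lambda}$ satisfy $J_h/n\to0$. When $\sigma(x_0)d_0\neq0$, (13) therefore gives the limit law in each of the three cases of his Theorem 3 and on their boundaries. Formula (18) also closes the gap between the variance bounds in his case (a). The change at $\lambda=1$ is the Cauchy boundary found for i.i.d. density estimation by van Es and Uh (2004).

**Proposition 6.** *Under Assumptions K and S with $p=0$, the numbers (17) satisfy $hJ_h\to\infty$ and (14). Under S(iii)(b), $J_h/n$ has the order displayed in (18).*

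**Proof of Theorem 4.** The proofs of Theorems 1 and 2 used Assumption O only through Proposition 2. Substitute Proposition 6, and note that $nh=(n/J_h)(hJ_h)\to\infty$. ∎

## 5. Proofs of propositions

**Proof of Proposition 1.** Lemma 1(i) and (14) give $\int g_0^2\omega\le CJ_h$. The reverse bound follows from the last part of (14), since $\omega$ is continuous and $\omega(x_0)>0$. Thus $s_n^2\asymp J_h/n\to0$ and $nhs_n^2\to\infty$. In particular, $nh\to\infty$.

Subtracting a constant from every $Y_j$ shifts both estimators by that constant, so we may assume $m(x_0)=0$. By (3), the summands of $\hat S_k-\tilde S_k$ and $\hat T_k-\tilde T_k$ are independent and centered given $\mathcal D$. Lemma 1(i) shows that all these differences are $O_p(s_n)$.

At the limit point in (8) we have $T=0$ and, if $p=1$, $S_1=0$. The only nonzero partial derivative of $\Phi_p$ there is $\partial\Phi_p/\partial T_0=1/f(x_0)$. By the mean value theorem,

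$$\hat m_p-\tilde m_p=(\hat T_0-\tilde T_0)/f(x_0)+o_p(s_n).$$

Put $N_n=(\hat T_0-\tilde T_0)/\{f(x_0)s_n\}$ and apply Lemma 1(ii) with $Z_j=Y_j$ and $q_n=g_0/\sqrt{J_h}$. The two conditions not yet checked hold because

$$\sup|q_n|\le Ch^{-1/2}=o(\sqrt n),\qquad \mathrm E\{Y_0^2\bar g_0^2(X_0)\}/J_h\le C/(hJ_h)\to0. \qquad∎$$

**Proof of Proposition 2.** For $h\le1$, O(i) gives $h^\beta/|\phi_U(-t/h)|\le C(1+|t|)^\beta$. For $t\neq0$, the ratio $h^\beta/\phi_U(-t/h)$ converges to a limit of modulus $|t|^\beta/|c_U|$. By O(ii), dominated convergence and Plancherel's theorem, $h^\beta K_{U,k}$ is uniformly bounded and converges in $L^2$. For $k=0$, the limit has squared norm $\Omega>0$.

This gives $\int g_k^2\le CJ_h$ and the first two bounds in (14). It also shows that the measure $h^{2\beta+1}g_0^2(w)\,dw$ converges weakly to a mass $\Omega$ at $x_0$. The third bound and (10) follow. ∎

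**Proof of Proposition 3.** Let $\mathcal F_j$ be generated by $\xi_u$, $u\le j$. Take $q=1$ with $k\le 2p$, or $q\in\{r,\sigma\}$ with $k\le p$. Then

$$\mathrm E\{(q\bar g_k)(X_j)\mid\mathcal F_{j-l}\}=\int K_k(v)q(x_0+hv)f_l(x_0+hv-X_{j,l})\,dv. \tag{19}$$

Let $D_j$ be $(q\bar g_k)(X_j)$ minus this conditional expectation. We have $\mathrm ED_jD_{j'}=0$ for $|j-j'|\ge l$, and

$$\mathrm ED_j^2\le h^{-1}\int K_k^2(v)(q^2f)(x_0+hv)\,dv\le C/h.$$

For $q=r$ and $p=1$, the last step uses $(r^2f)(x_0+y)\le C(1+y^2)$ and $K_{k+1}\in L^2$. This proves (15). Since $\{\eta_j\}$ is independent of $\{D_j\}$, it also gives $n^{-1}\sum\eta_jD_j=O_p((nh)^{-1/2})$.

For (16), it remains to bound $n^{-1}\sum\eta_j\zeta_{j,h}$, where $\zeta_{j,h}$ is (19) with $q=\sigma$, minus $\mu_k\sigma(x_0)f(x_0)$. The map $x\mapsto\sigma(x)f_l(x-X_{0,l})$ into $L^2(\mathrm P)$ is continuous at $x_0$. It is bounded, because its squared norm is at most $\sigma^2(x)f(x)\sup f_l$. Minkowski's inequality and dominated convergence give

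$$\zeta_{j,h}\to\zeta_j=\mu_k\sigma(x_0)\{f_l(x_0-X_{j,l})-f(x_0)\}\quad\text{in }L^2(\mathrm P),$$

uniformly in $j$ by stationarity.

The $\zeta_j$ are centered and the shift of an i.i.d. sequence is mixing, so $\mathrm E\zeta_0\zeta_j\to0$. Given $\varepsilon>0$, there is thus an $N$ such that $|\mathrm E\zeta_{0,h}\zeta_{j,h}|\le\varepsilon$ for $|j|>N$ and all small $h$. By (7),

$$\mathrm E\Big(\frac1n\sum_j\eta_j\zeta_{j,h}\Big)^2\le \frac{CN}n+C\varepsilon(\rho_\eta^2+n^{-1}).$$

The left side is therefore $o(\rho_\eta^2+(nh)^{-1})$, which proves (16). ∎

**Proof of Proposition 4.** Write $m_k=m^{(k)}(x_0)/k!$. Then

$$r(x_0+y)=(1-p)m_1y+m_2y^2+y^2e_0(y),$$

where $e_0(y)\to0$ as $y\to0$ and $e_0(y)f(x_0+y)$ is bounded. The contribution of the last term to $R_k(f_n^*)$ has first absolute moment at most

$$h^2\int|K_{k+2}(v)e_0(hv)|f(x_0+hv)\,dv=o(h^2).$$

Hence

$$R_k(f_n^*)=(1-p)m_1hS_{k+1}(f_n^*)+m_2h^2S_{k+2}(f_n^*)+o_p(h^2).$$

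By Lemma 2(i), $S_k(f_n^*)\xrightarrow{p}\mu_kf(x_0)$ for $k\le p+2$, and $S_1(f_n^*)/h\xrightarrow{p}\mu_2f'(x_0)$. Substitution in $\Phi_p$ gives the first assertion.

Now assume R. Let $g$ be close to $f$ in the norm $\|g\|_{C^3}=\max_{k\le3}\sup|g^{(k)}|$. Put $u=g/g(x_0)-1$, $u_1=u'(x_0)$ and $u_2=u''(x_0)/2$. By homogeneity, $\mathcal B_h(g)=\mathcal B_h(1+u)$. We split each of $S_k(1+u)$ and $R_k(1+u)$ into a constant and a linear functional of $u$. Below, the $t_k$ are the constants and the $A_k$ are the functionals; both depend on $h$.

For $p=0$,

$$S_0=1+A_0,\qquad R_0=h^2(t_0+A_1),$$

with $t_0\to\mu_2m_2$, $A_0\to0$ and $A_1\to\mu_2m_1u_1$. For $p=1$,

$$S_0=1+h^2A_0,\qquad S_1=hA_1,\qquad S_2=\mu_2+A_2,$$

$$R_0=h^2t_0+h^4A_3,\qquad R_1=h^3(t_1+A_4),$$

with $t_0\to\mu_2m_2$, $t_1\to\mu_4m_3$, and

$$A_0\to\mu_2u_2,\quad A_1\to\mu_2u_1,\quad A_2\to0,\quad A_3\to\mu_4(m_2u_2+m_3u_1),\quad A_4\to\mu_4m_2u_1.$$

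These limits follow from Taylor's formula, the symmetry of $K$ and dominated convergence. They are uniform over $u$ with $u(x_0)=0$ and $\|u\|_{C^3}\le1$. For the highest-order terms $t_1$, $A_4$ and $A_3$, the required bounds are

$$|r(x_0+y)-m_2y^2-m_3y^3|+|(ru)(x_0+y)-m_2u_1y^3|\le|y|^3e(y),$$

$$|(ru)(x_0+y)-m_2u_1y^3-(m_2u_2+m_3u_1)y^4|\le y^4e(y).$$

Here $e$ does not depend on $u$, tends to zero at the origin, and is at most $C(1+|y|)^{\kappa-3}$. Thus R(ii) provides the domination. For $p=0$, the corresponding remainders are at most $y^2e(y)$ with $e(y)\le C(1+|y|)^{\kappa-2}$.

Consequently $\mathcal B_h(g)=p\,h^2t_0+h^{2p+2}F_h(g)$. For $p=0$, $F_h=(t_0+A_1)/(1+A_0)$. For $p=1$,

$$F_h=\frac{A_3-A_1(t_1+A_4)/S_2-t_0D}{1+h^2D},\qquad D=A_0-\frac{A_1^2}{S_2}.$$

As $h\to0$, these functionals tend to

$$F(g)=\mu_2(m_2+m_1u_1)\quad(p=0),\qquad F(g)=(\mu_4-\mu_2^2)m_2(u_2-u_1^2)\quad(p=1).$$

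Each $F_h$ is a fixed rational function of $h$, the $t_k$ and the $A_k$, with denominators bounded away from zero. The $A_k$ converge in operator norm, and $g\mapsto u$ is continuously differentiable. Hence the Fréchet derivatives satisfy $F_h'(g)\to F'(f)$ in norm as $(h,g)\to(0,f)$. The mean value theorem gives

$$F_h(f_n^*)-F_h(f)=F'(f)[f_n^*-f]+o_p(\|f_n^*-f\|_{C^3}).$$

By the chain rule, $F'(f)[f']=d_p$. Lemma 2(ii) now gives the second assertion. ∎

**Proof of Proposition 5.** By translation we may take $x_0=0$. Put $k=\lceil\beta+1/2\rceil$, choose an integer $N\ge\beta+k$, and define signs $e_u\in\{-1,1\}$ by

$$\prod_{j=0}^{N-1}(1-x^{2^j})=\sum_{u=0}^{2^N-1}e_ux^u.$$

Take an infinitely differentiable $\psi$ supported in $(-1/2,1/2)$, with $0\le\psi\le1$ and $\psi(0)=1$. Set

$$\vartheta=c_0h^\nu,\qquad m_\pm(x)=\vartheta\sum_{u:\,e_u=\pm1}\psi(x/h-u).$$

For small $c_0\le1$ and $h\le2^{-N}$, both functions belong to $\mathcal M$, and $m_+(0)-m_-(0)=\vartheta$.

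Fix $y$ and $z$. The bumps have disjoint supports, so $D=q_+(\cdot,y)-q_-(\cdot,y)$ equals $f_U*\Gamma(\cdot/h)$, where

$$\Gamma(v)=\varphi(hv-z)\sum_ue_uH(v-u),\qquad H(v)=\varphi(y-\vartheta\psi(v))-\varphi(y).$$

Let $\bar\varphi(z)=\max_{j\le N}\sup_{|x|\le1}|\varphi^{(j)}(z-x)|$ and $Q=\vartheta\bar\varphi(y)\bar\varphi(z)$. We claim that the Fourier transform of $\Gamma$ satisfies, for $j\le k$,

$$|\hat\Gamma^{(j)}(t)|\le CQ\times\begin{cases}(h+|t|)^{N-j},&|t|\le1,\\ |t|^{-1},&|t|>1.\end{cases} \tag{20}$$

Since $|H|+|H'|\le C\vartheta\bar\varphi(y)$, one integration by parts gives the second bound. For the first, write

$$\hat\Gamma^{(j)}(t)=\int H(v)\sum_ue_u\Theta(v+u)\,dv,\qquad \Theta(v)=(iv)^je^{itv}\varphi(hv-z).$$

The sum is a finite difference of order $N$ with steps $1,2,\dots,2^{N-1}$. It is thus bounded by $C\sup_{|v|\le2^N}|\Theta^{(N)}(v)|$. At most $j$ of the $N$ derivatives can fall on $v^j$, and each of the others produces a factor $t$ or $h$. This proves (20).

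We have $\hat D(t)=h\phi_U(t)\hat\Gamma(ht)$. For $s\in\{0,k\}$, Leibniz's rule, (20) and $N\ge\beta+s$ give

$$|\hat D^{(s)}(t)|\le Ch^{1+\beta+s}\sum_{j\le s}(h+h|t|)^{j-\beta-s}|\hat\Gamma^{(j)}(ht)|\le \frac{CQh^{1+\beta+s}}{1+h|t|}.$$

By Plancherel's theorem, $\int w^{2s}D^2(w)\,dw\le CQ^2h^{2\beta+2s+1}$. Applying the Cauchy–Schwarz inequality when $s=k$, we get

$$\int D^2\le CQ^2h^{2\beta+1},\qquad \int_{|w|>1}|D|\le CQh^{\beta+k+1/2}\le CQh^{2\beta+1}. \tag{21}$$

It remains to bound the denominator. Choose $A\geq1$ with $\mathrm P(|U_0|\le A-1)\ge1/2$. Put $\underline\varphi(z)=\min_{|x|\le A}\varphi(z-x)$ and $\Pi(w)=\mathrm E\varphi(w-U_0-z)$. Then

$$q_-(w,y)\ge\underline\varphi(y)\Pi(w),\qquad |D(w)|\le\vartheta\bar\varphi(y)\Pi(w),$$

and $\Pi(w)\ge\underline\varphi(z)/2$ for $|w|\le1$. Splitting the integral at $|w|=1$ and using (21), we find

$$\int\frac{D^2(w)}{q_-(w,y)}\,dw\le C\vartheta^2h^{2\beta+1}\,\frac{\bar\varphi^2(y)}{\underline\varphi(y)}\Big\{\frac{\bar\varphi^2(z)}{\underline\varphi(z)}+\bar\varphi(z)\Big\}.$$

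The function $\bar\varphi^2(y)/\underline\varphi(y)$ is at most $C\exp\{-y^2/(2\delta^2)+C|y|\}$, so it is bounded and integrable. Integration over $y$ completes the proof. ∎

**Proof of Proposition 6.** Put $G(t)=\phi_K(ht)/\phi_U(-t)$. In the notation of Lemma 3, $g_0(x_0+w)=\check G(w)$ and $J_h=J(G)$.

Choose $c>0$ with $\phi_K\ge1/2$ on $[0,2c]$. Then

$$J_h\ge\tfrac14(c/h-2)\inf_{t\ge c/h}|\phi_U(t)|^{-2},$$

so $hJ_h\to\infty$ by the Riemann–Lebesgue lemma. The first bound in (14) is Lemma 3(i). The support of $G$ meets $O(1/h)$ unit intervals, so $(\int|G|)^2\le CJ_h/h$. This gives the second bound.

Suppose next that S(iii)(b) holds. Put $T=d/h$, $\Delta=h^{\lambda-1}$ and $H=h^{\lambda\ell+\beta_0}e^{aT^\lambda}$. For a small fixed $c_1>0$ and $0\le u\le c_1T$, we have $T^\lambda-(T-u)^\lambda\asymp u/\Delta$. Hence

$$cH(u/\Delta)^\ell e^{-Cu/\Delta}\le|G(T-u)|\le CH(u/\Delta)^\ell e^{-cu/\Delta}.$$

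Note that $T/\Delta\to\infty$. The part of $G$ on $|t|\le(1-c_1)T$ has $L^1$ norm $o(Hh^A)$ for every $A$. It can be ignored, since $J^{1/2}$ is a norm dominated by the $L^1$ norm.

For the remaining part, $J$ is bounded by both the squared $L^1$ norm and the squared $L^2$ norm, and hence by $CH^2\min(\Delta^2,\Delta)$. Conversely, $[T-\Delta,T]$ meets at most $\Delta+2$ unit intervals, and the integral of $|G|$ over it is at least $cH\Delta$. By the Cauchy–Schwarz inequality,

$$J_h\asymp H^2\Delta^2/(1+\Delta),$$

which is the order claimed.

Finally, fix $\varepsilon>0$ and take $\delta$ from Lemma 3(ii). By S(i), there is $t_0>\delta$ such that $|\theta(s)-\theta(t)|\le1$ whenever $|s|,|t|>t_0$ and $|s-t|\le\delta$. Let

$$G^+(t)=G(t)\,1\{|t|>t_0,\ \phi_K(ht)>0\}.$$

Where it is nonzero, $G^+$ has phase $\theta$, so it satisfies the hypothesis of Lemma 3(ii). Moreover, $\int|G-G^+|=o(J_h^{1/2})$. Indeed, this integral is bounded in case (a), and in case (b) the difference is supported in $|t|\le(1-c_1)T$ for small $h$. It follows that $J(G^+)\sim J_h$ and $\sup|\check G-\check G^+|=o(J_h^{1/2})$. Lemma 3(ii), applied to $G^+$, gives the third bound in (14). ∎

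## 6. Technical lemmas

Lemma 1 is the conditional central limit theorem. The ergodic theorem does not in general apply to functions that change with $n$. It applies here because averaging over $U_j$ places these functions in a totally bounded subset of $L^1$.

**Lemma 1.** *Let $\{(X_j,Z_j)\}$ be stationary, ergodic and $\mathcal D$-measurable. Suppose that $w(x)=f(x)\mathrm E(Z_0^2\mid X_0=x)$ satisfies $\|w\|_\Sigma<\infty$.*

*(i) For every measurable $q$, $\mathrm E\{Z_0^2q^2(W_0)\}\le\|w\|_\Sigma\|q\|_*^2$.*

*(ii) For functions $q_n$, put $\bar q_n(x)=\mathrm Eq_n(x+U_0)$ and $\varsigma_n^2=\mathrm E\{Z_0^2q_n^2(W_0)\}$. Suppose that*

$$\|q_n\|_*\le C,\qquad \sup|q_n|=o(\sqrt n),\qquad \mathrm E\{Z_0^2\bar q_n^2(X_0)\}\to0,\qquad \liminf\varsigma_n>0.$$

*Then $N_n=(\sqrt n\,\varsigma_n)^{-1}\sum_{j=1}^nZ_j\{q_n(W_j)-\bar q_n(X_j)\}$ satisfies $\mathrm E(e^{itN_n}\mid\mathcal D)\xrightarrow{p}e^{-t^2/2}$.*

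**Proof.** Splitting the line into unit intervals gives, for every $u$,

$$\int q^2(x+u)w(x)\,dx\le\|w\|_\Sigma\|q\|_*^2. \tag{22}$$

Integration against $f_U(u)$ proves (i).

Put $Q_n(x)=\int q_n^2(x+u)f_U(u)\,du$. Given $\varepsilon>0$, choose a smooth compactly supported $\chi$ with $\int|f_U-\chi|\le\varepsilon$, and define $Q_n^\chi$ with $\chi$ in place of $f_U$. By (22),

$$\mathrm E\{Z_0^2|Q_n-Q_n^\chi|(X_0)\}\le C\varepsilon.$$

The functions $Q_n^\chi$ are uniformly bounded and uniformly Lipschitz. By the Arzelà–Ascoli theorem and dominated convergence, $\{Z_0^2Q_n^\chi(X_0)\}$ is relatively compact in $L^1(\mathrm P)$. Hence $\{Z_0^2Q_n(X_0)\}$ is totally bounded in $L^1(\mathrm P)$, and in particular uniformly integrable.

Ergodic averages are contractions of $L^1$, so the mean ergodic theorem holds uniformly on totally bounded sets. Therefore

$$\frac1n\sum_{j=1}^nZ_j^2\{Q_n(X_j)-\bar q_n^2(X_j)\}-\varsigma_n^2\to0\quad\text{in }L^1.$$

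This shows that $\mathrm{Var}(N_n\mid\mathcal D)\xrightarrow{p}1$.

A summand $Z_j\{q_n(W_j)-\bar q_n(X_j)\}$ can exceed $\varepsilon\sqrt n$ in absolute value only if $|Z_j|>A_n$, where $A_n=\varepsilon\sqrt n/(2\sup|q_n|)\to\infty$. The expectation of the conditional Lindeberg sum is thus at most

$$C\,\mathrm E\{Z_0^2Q_n(X_0)1(|Z_0|>A_n)\},$$

which tends to zero by uniform integrability.

Every subsequence has a further subsequence along which the conditional variance and the Lindeberg sums, for all rational $\varepsilon>0$, converge almost surely. Given $\mathcal D$, the summands are independent and centered, so the Lindeberg–Feller theorem applies along it. ∎

**Lemma 2.** *Suppose that L(ii) holds.*

*(i) $\mathrm E\|f_n^*-f\|_{C^3}\to0$.*

*(ii) Under R(i), $\mathrm E\|f_n^*-f+\bar Xf'\|_{C^3}=o(\rho_X+(nh)^{-1/2})$.*

**Proof.** Let $\psi(t)=\mathrm Ee^{itX_{0,l}}$. By Fourier inversion,

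$$\|f_n^*-f\|_{C^3}\le\int(1+|t|)^3|\phi_l(t)|\,\Big|\frac1n\sum_je^{itX_{j,l}}-\psi(t)\Big|\,dt.$$

The ergodic theorem and dominated convergence give (i). For (ii), the same inequality holds with the last factor replaced by $|n^{-1}\sum_jZ_j(t)|$, where

$$Z_j(t)=e^{itX_{j,l}}-\psi(t)-it\psi(t)X_j.$$

Let $P_u=\mathrm E(\cdot\mid\mathcal F_u)-\mathrm E(\cdot\mid\mathcal F_{u-1})$, so that $Z_j=\sum_{k\ge0}P_{j-k}Z_j$ in $L^2$. Write $\phi_\xi$ for the characteristic function of $\xi_0$. For $k\ge l$,

$$P_{j-k}Z_j(t)=e^{itX_{j,k+1}}\{e^{itb_k\xi_{j-k}}-\phi_\xi(tb_k)\}\prod_{u=l}^{k-1}\phi_\xi(tb_u)-it\psi(t)b_k\xi_{j-k}.$$

For $k<l$ only the last term is present.

As $k\to\infty$, the product tends to $\psi(t)$, $b_k\to0$, and $X_{j,k+1}\to0$ in probability. Also, $\{e^{is\xi_0}-\phi_\xi(s)\}/(is)$ has $L^2$ norm at most $\|\xi_0\|_2$ and tends to $\xi_0$ in $L^2$ as $s\to0$. Hence, for every $N$,

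$$\|P_{j-k}Z_j(t)\|_2\le C|tb_k|\quad(k\ge0),\qquad \|P_{j-k}Z_j(t)\|_2\le e_N(t)|tb_k|\quad(k>N),$$

where $e_N(t)\le C$ and $e_N(t)\to0$ as $N\to\infty$ for each $t$. Orthogonality of the projections gives

$$\Big\|\frac1n\sum_jZ_j(t)\Big\|_2\le C|t|n^{-1/2}\sum_{k\le N}|b_k|+|t|e_N(t)[\,|b|\,]_n.$$

Integrate this bound and use (6). The expectation in (ii) is then at most $C_Nn^{-1/2}+\varepsilon_N\rho_X$, where $\varepsilon_N\to0$ by L(ii) and dominated convergence. Since $h\to0$, the assertion follows. ∎

The last lemma adapts Wiener's positivity argument to Fourier transforms whose phase is locally almost constant.

**Lemma 3.** *Let $G\in L^1$ satisfy $G(-t)=\overline{G(t)}$. Put*

$$\check G(w)=\frac1{2\pi}\int e^{-itw}G(t)\,dt,\qquad J(G)=\sum_{k\in\mathbb Z}\Big(\int_k^{k+1}|G|\Big)^2.$$

*(i) $\|\check G\|_*^2\le CJ(G)$, with an absolute constant $C$.*

*(ii) For every $\varepsilon>0$ there are $\delta,c>0$, not depending on $G$, with the following property. If $\mathrm{Re}\{G(s)\overline{G(t)}\}\ge\frac12|G(s)G(t)|$ whenever $|s-t|\le\delta$, then $\int_{-\varepsilon}^\varepsilon\check G^2\ge cJ(G)$.*

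**Proof.** For $\delta\ge2$, let $\Lambda(u)=(1-|u|/\delta)_+$. This is the Fourier transform of the Fejér kernel $\chi(w)=2\sin^2(\delta w/2)/(\pi\delta w^2)$. For every real $x$,

$$\int\check G^2(w)\chi(w-x)\,dw=\frac1{4\pi^2}\iint G(s)\overline{G(t)}e^{-i(s-t)x}\Lambda(s-t)\,ds\,dt. \tag{23}$$

The right side is at most

$$I=\frac1{4\pi^2}\iint|G(s)G(t)|\Lambda(s-t)\,ds\,dt.$$

Decomposition into unit squares shows that $J(G)/(8\pi^2)\le I\le C\delta J(G)$. Since $\chi\ge c\delta$ on $[-1/\delta,1/\delta]$, the integral of $\check G^2$ over any interval of length $1/\delta$ is at most $CI/\delta$. Taking $\delta=2$ proves (i).

Because $\chi(w)\le2/(\pi\delta w^2)$, the same local bound gives, for every positive integer $A$,

$$\int_{|w|>A/\delta}\check G^2\chi\le CI\sum_{k\ge A}k^{-2},$$

with $C$ absolute. Fix $A$ so that the right side is at most $I/4$, and take $\delta=\max(2,A/\varepsilon)$. Under the hypothesis of (ii), the value of (23) at $x=0$ is at least $I/2$. Since $\chi\le\delta/(2\pi)$, we conclude that

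$$\frac\delta{2\pi}\int_{-\varepsilon}^\varepsilon\check G^2\ge\frac I4\ge\frac{J(G)}{32\pi^2}. \qquad∎$$
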